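\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\Lavg}{L_{\mathrm{avg}}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Approximating Latency-Optimal Geo-Distributed Storage: Hardness Gaps and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximability of file assignment in geo-distributed storage with $k$ files, where each node holds one (possibly coded) file. Pathegama and Cadambe proved that, for every fixed $k\ge3$, it is NP-complete to decide whether a network has a greedy assignment, in which every node recovers $j$ files as soon as it hears from its $j$ closest nodes. We show that it is NP-hard to distinguish unit-weight networks with a greedy assignment from those in which every assignment, coded or not, misses one of these deadlines by a factor of $2$ and exceeds the average-latency lower bound by a constant factor independent of $k$. For sufficiently large $k$, the factor $2$ rises to $3$. The factor $3$ is best possible, and so is the factor $2$ for $k=3$. For uncoded assignments on unit-weight networks of minimum degree at least $k-1$, we determine the approximation threshold of worst-case latency, which is $3$ for large $k$, and that of average latency, which tends to $1+1/e$ as $k\to\infty$ (with a randomized algorithm). On arbitrary weighted networks, we lower the approximation ratio for the uniform average latency from $3$ to $2$; the exact threshold there remains open.
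\end{abstract}

\section{Introduction}

When a storage service spans distant data centers, round-trip delays dominate the time needed to read a file, so the choice of what to store at each location largely determines performance~\cite{uluyol}. Acharya, Kumar, and Cadambe~\cite{akc} modeled this choice by placing $k$ original files on the $n$ nodes of a weighted graph, with one linear combination of the files at each node.

In this model, a node cannot recover $j$ files before it has heard from $j$ nodes, counting itself. This sets a deadline for every node and every $j\le k$. An assignment meeting all deadlines is called \emph{greedy}, and it minimizes the average latency. We measure how far an assignment is from greedy by its average latency and by its \emph{stretch}, the largest factor by which it misses a deadline.

\begin{example}
Place $W_1,W_2,W_3,W_1,W_2$, in this order, on a five-node cycle with unit edge lengths. The deadlines at each node are $0,1,1$, with average $2/3$. The three middle nodes meet them, while the first and last nodes need time $2$ to obtain $W_3$. The average latency is $4/5$ and the stretch is $2$.
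\end{example}

Pathegama and Cadambe~\cite{pc} proved that deciding the existence of a greedy assignment is NP-complete for every fixed $k\ge3$, so exact minimization of average latency is NP-hard. This leaves the question of how close an efficient algorithm can come. We prove two gap versions of their theorem in Section~\ref{sec:hard}. Both concern unit-weight networks that are promised to have a greedy assignment.
\begin{itemize}
\item With coding allowed, for every fixed $k\ge3$ it is NP-hard to approximate the average latency within some absolute constant greater than $1$, or to achieve stretch below $2$. For every sufficiently large $k$, it is NP-hard to achieve stretch below $3$.
\item For uncoded assignments, every $\varepsilon>0$, and every sufficiently large $k$, it is NP-hard to beat the ratio $3$ for worst-case latency or $1+1/e-\varepsilon$ for average latency. This holds on networks of minimum degree at least $k-1$, the class underlying the reduction in~\cite{pc}.
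\end{itemize}

Section~\ref{sec:alg} gives the corresponding algorithms. Every weighted network has an efficiently computable uncoded assignment with stretch at most $3$ and average latency at most twice the coded optimum. For $k=3$, stretch $2$ is always achievable. On unit-weight networks of minimum degree at least $k-1$, a randomized algorithm attains the ratios $3$ and $1+1/e+O(k^{-1/2})$ simultaneously. Thus the stretch gap is optimal for $k=3$ and for large $k$, and both uncoded constants are optimal as $k$ grows. We do not determine the exact threshold for average latency on general networks.

\subsection{Related Work}

The coded model is developed in~\cite{akc,akc2,akc3,pc}. Besides their hardness theorem, Pathegama and Cadambe~\cite{pc} construct greedy assignments for trees, some cycles, and graphs of large minimum degree.

The uncoded problem is older. Ko and Rubenstein~\cite{kr} proposed that each node store the file whose nearest copy is farthest away, and proved a factor-$3$ guarantee. Etesami and Ba\c{s}ar~\cite{eb} placed the price of anarchy of the corresponding game between $2$ and $3$. For uncoded average latency, Etesami~\cite{et20} gave an online greedy $3$-approximation, which also allows node weights, and proved hardness below $1+1/(102k^2)$. With arbitrary demands, the ratio $1+2e$ was obtained recently~\cite{et26}. For uniform demands, we replace the ratio $3$ by $2$, and our hardness factors do not tend to $1$ as $k$ grows.

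Uncoded worst-case latency is the \emph{basic resource replication} problem of Khuller, Saha, and Sarpatwar~\cite{kss}. It has a $3$-approximation~\cite{kr,kss}, and the best earlier lower bound we know of is the factor $2$ that follows from the domatic number problem. Theorem~\ref{thm:uncoded} closes this gap.

Two known techniques enter our proofs. Lemma~\ref{lem:cover} combines Feige's maximum-coverage reduction~\cite{feige} with the symmetric coloring game of Feige et al.~\cite{fhks}; turning uncovered elements into longer distances follows Guha and Khuller~\cite{gk}. The weights in the potential function of Section~\ref{sec:dense} are of the kind used for coverage problems by Gairing~\cite{gairing} and by Filmus and Ward~\cite{fw}.

\section{System Model and Latency Metrics}

We use the model of~\cite{akc,pc}. A network is a connected graph $G=(V,E)$ on $n>k$ nodes with positive edge weights and shortest-path distance $\tau$. An \emph{assignment} $X$ gives each node $i$ a linear combination $X_i$ of the files $W_1,\dots,W_k$ over a finite field, so that the $X_i$ together span all files. The field is arbitrary. The assignment is \emph{uncoded} if every $X_i$ is a nonzero multiple of a single file.

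The latency $\ell_a^{(i)}$ is the least $\rho$ such that $W_a$ lies in the span of $\{X_v:\tau(i,v)\le\rho\}$. The average and worst-case latencies are
\[
\Lavg(X)=\frac1{nk}\sum_{i,a}\ell_a^{(i)},\qquad
\Lmax(X)=\max_{i,a}\ell_a^{(i)}.
\]
We write $z_+=\max\{z,0\}$, and identify files with their indices when convenient.

\paragraph{Distance profile}
Let $0=\lambda_1^{(i)}\le\lambda_2^{(i)}\le\cdots$ be the sorted distances from $i$ to all nodes. Let $\ell_{(1)}^{(i)}\le\dots\le\ell_{(k)}^{(i)}$ be the sorted latencies at $i$. Fewer than $j$ vectors cannot span $j$ files, so $\ell_{(j)}^{(i)}\ge\lambda_j^{(i)}$. Hence, as observed in~\cite{akc},
\begin{equation}\label{eq:lb}
\Lavg(X)\ge\Lambda:=\frac1{nk}\sum_{i\in V}\sum_{j=1}^k\lambda_j^{(i)}.
\end{equation}

\paragraph{Greedy assignments and stretch}
The next definition relaxes the case of equality in~\eqref{eq:lb}.

\begin{definition}
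The \emph{stretch} of $X$ is the least $\alpha$ such that $\ell_{(j)}^{(i)}\le\alpha\lambda_j^{(i)}$ for all $i\in V$ and $j\le k$. It is infinite if no such $\alpha$ exists. An assignment is \emph{greedy} if its stretch is $1$.
\end{definition}

We will use the following test. In a unit-weight network, an uncoded assignment is greedy if each node $i$ has an integer radius $\rho\ge1$ such that the nodes within distance $\rho-1$ of $i$ store distinct files and those within distance $\rho$ store all files. Indeed, nearest copies of the $k$ files then form a set of $k$ closest nodes to $i$.

A network is \emph{dense} if it has unit weights and minimum degree at least $k-1$. In that case $\Lambda=1-1/k$, and a greedy assignment has $\Lmax=1$.

\section{Hardness of Approximate Latency Minimization}\label{sec:hard}

Our main theorem has the same yes-case and the same range of $k$ as~\cite[Theorem~III.1]{pc}, and a stronger no-case.

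\begin{theorem}\label{thm:main}
There are absolute constants $\varepsilon_0>0$ and $k_0$ such that, for every fixed $k\ge3$, it is NP-hard to distinguish the following cases for a unit-weight network.
\begin{itemize}
\item \emph{Yes:} there is a greedy $k$-file assignment.
\item \emph{No:} every assignment $X$, over any finite field, has $\Lavg(X)\ge(1+\varepsilon_0)\Lambda$ and stretch at least $2$. If $k\ge k_0$, its stretch is at least $3$; in fact, $\ell_{(j)}^{(i)}\ge3\lambda_j^{(i)}>0$ for some node $i$ and some $j\ge\varepsilon_0k$.
\end{itemize}
\end{theorem}

Since $\lambda_1^{(i)}=0$, only uncoded assignments have finite stretch. The last clause shows that the factor $3$ does not rely on this fact: coding cannot avoid it even if all deadlines with $j<\varepsilon_0k$ are waived.

\begin{theorem}\label{thm:uncoded}
For every $\varepsilon>0$ and every fixed $k$ that is sufficiently large in terms of $\varepsilon$, it is NP-hard to distinguish the following cases for a dense network.
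\begin{itemize}
\item \emph{Yes:} there is a greedy $k$-file assignment.
\item \emph{No:} every uncoded assignment $X$ has $\Lmax(X)\ge3$ and $\Lavg(X)\ge1+1/e-\varepsilon$.
\end{itemize}
\end{theorem}

All our reductions start from the following result.

\begin{proposition}[{\cite[Proposition~15]{fhks}}]\label{prop:col}
For some $\gamma>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs $F$ from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.
\end{proposition}

\subsection{A covering lemma}

Hypergraphs below may have repeated edges. A coloring is \emph{rainbow} if it is injective on every edge.

\begin{lemma}\label{lem:cover}
For every $\eta\in(0,1)$ there are integers $q,\Delta\ge2$ such that it is NP-hard to distinguish the following cases for a $q$-uniform $\Delta$-regular hypergraph $(U,\cE)$.
\begin{itemize}
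\item[(a)] There is a rainbow coloring $\kappa:U\to\{1,\dots,q\}$.
\item[(b)] Every $I\subseteq U$ is disjoint from at least a fraction $e^{-q|I|/|U|}-\eta$ of the edges.
\end{itemize}
\end{lemma}

\begin{proof}
Take $F$ from Proposition~\ref{prop:col} and a constant $t$, and consider the following game. A verifier picks $u\in V(F)^t$ uniformly. For each coordinate it picks a uniform incident edge, obtaining $v\in E(F)^t$; we write $v\sim u$. By regularity, $v$ is also uniform. One prover receives $u$ and answers with $a\in\{1,2,3\}^t$. The other receives $v$ and, separately in each coordinate, gives distinct colors to the two endpoints; it has $6^t$ possible answers $b$. Let $\pi_{v,u}(b)$ be the colors that $b$ gives to $u$. The verifier accepts if $\pi_{v,u}(b)=a$.

In the no-case, the value of the game for $t=1$ is at most $1-\gamma/2$. By the parallel repetition theorem~\cite{raz}, its value for general $t$ is at most $\omega^t$, for an absolute constant $\omega<1$.

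Let $q=6^t$, and let $U$ consist of all pairs $(v,b)$. For every $u$ and every map $\varphi:\{1,2,3\}^t\to\{v:v\sim u\}$, create the edge
\[
\bigcup_a\{(\varphi(a),b):\pi_{\varphi(a),u}(b)=a\}.
\]
This is a disjoint union of $3^t$ sets of size $2^t$, so it has size $q$. Every vertex lies in $\Delta=2^t(5^t)^{3^t-1}$ edges.

Suppose $F$ has a proper coloring $\xi$. For each $(v,b)$ there is a unique tuple $\sigma$ of $t$ permutations of $\{1,2,3\}$ such that $b$ colors the $i$-th edge of $v$ by $\sigma_i\circ\xi$. Use $\sigma$ as the color of $(v,b)$. Within the edge indexed by $(u,\varphi)$, the color determines $a=(\sigma_i(\xi(u_i)))_i$, then $v=\varphi(a)$, and then $b$. This proves (a).

Now consider the no-case. Fix $I$, put $I_v=\{b:(v,b)\in I\}$, and let $s=\E_v|I_v|=q|I|/|U|$. We may assume $s\le1/\eta$, since otherwise $e^{-s}<\eta$. Define
\[
x_{u,a}=\Pr_{v\sim u}[a\in\pi_{v,u}(I_v)],\qquad \theta_u=\max_a x_{u,a}.
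\]
The fraction of edges disjoint from $I$ is $\E_u\prod_a(1-x_{u,a})$, and $\E_u\sum_a x_{u,a}\le s$.

Let the first prover answer with a maximizer of $x_{u,a}$, and let the second answer with a uniform element of $I_v$ when $I_v\ne\emptyset$. Since $\Pr[|I_v|>L]\le s/L$, they succeed with probability at least $(\E_u\theta_u-s/L)/L$. Taking $L=2/\eta^2$, and $t$ with $\omega^t\le\eta^3/4$, gives $\E_u\theta_u\le\eta$.

Put $y_u=\exp(-\sum_a x_{u,a})$. If $\theta_u<1$, the bound $1-x\ge e^{-x/(1-x)}$ and the weighted AM--GM inequality give
\[
\prod_a(1-x_{u,a})\ge y_u^{1/(1-\theta_u)}\ge y_u-\theta_u.
\]
The product is also at least $y_u-\theta_u$ when $\theta_u=1$. By Jensen's inequality $\E_uy_u\ge e^{-s}$, which proves (b).
\end{proof}

We use case (b) in the following form. Give each $x\in U$ a set $A_x$ of at most $\mu$ files, and let $M$ be a nonempty set of files. Then, for a uniform $f\in\cE$,
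\begin{equation}\label{eq:miss}
\E_f\Bigl|M\setminus\bigcup_{x\in f}A_x\Bigr|\ge|M|\bigl(e^{-q\mu/|M|}-\eta\bigr).
\end{equation}
To see this, apply (b) to $I_a=\{x:a\in A_x\}$ for each $a\in M$, and use Jensen's inequality with $\sum_a|I_a|\le\mu|U|$.

\subsection{Coded assignments}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give one reduction for $k\ge k_0$, and another for the finitely many remaining values.

\emph{The network for large $k$.}
Apply Lemma~\ref{lem:cover} with $\eta=1/50$. Let $\cF$ consist of the edges in $\cE$ and the singletons $\{x\}$, which we abbreviate to $x$. Each member of $\cF$ meets at most $D=q(\Delta+1)$ members, including itself. Set
\[
r=\Bigl\lfloor\frac{k}{200D^2}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac{k-D^2r-1}{q}\Bigr\rfloor,
\]
and $\mu=m+Dr+1$. Since $q\le D$, we have $q\mu\le k+q$. Choose $k_0$ so that, for $k\ge k_0$, we have $m\ge2$ and
\[
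r\ge\frac{k}{400D^2},\quad 0.99k\le qm\le k,\quad q\mu\le1.01k.
\]
The network has three parts:
\begin{itemize}
\item a set $Y_x$ of $m$ \emph{servers} for each $x\in U$;
\item a set $C_f$ of $r$ \emph{clients} for each $f\in\cF$, each joined to all of $Y_f=\bigcup_{x\in f}Y_x$;
\item a clique $K$ on $k$ nodes, one of which, $h$, is joined to every server.
\end{itemize}
All of these are ordinary storage nodes. The set of nodes within distance $2$ of a client in $C_f$ is
\[
B_f=Y_f\cup\{h\}\cup\bigcup_{f'\cap f\ne\emptyset}C_{f'}.
\]
Note that $B_f=\bigcup_{x\in f}B_x$ and $|B_x|\le\mu$.

\emph{Yes-case.}
Label $\cF$ with $D^2$ labels so that two members meeting a common member have different labels. This is possible because each member conflicts with fewer than $D^2$ others. Choose pairwise disjoint sets of files: $q$ sets of size $m$, $D^2$ sets of size $r$, and one single file. Store the $\kappa(x)$-th set of size $m$ on $Y_x$. On $C_f$, store the set of size $r$ indexed by the label of $f$. Store the single file on $h$, and fill the rest of $K$ so that $K$ holds every file.

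For a client in $C_f$, the nodes of $B_f$ store distinct files, and $K$ is within distance $3$. For a server in $Y_x$, the closed neighborhood lies in $B_x$ and so stores distinct files, and $K$ is within distance $2$. A node of $K$ finds every file within distance $1$. The assignment is therefore greedy.

\emph{No-case.}
Fix any assignment, and let $A_f$ be the set of files in the span of the contents of $B_f$. Take $f\in\cE$ and put $Q_f=\bigcup_{x\in f}A_x$. Modulo the span of the files in $Q_f$, the contents of $B_x$, for $x\in f$, span a space of dimension at most $\mu-|A_x|$. The files in $A_f\setminus Q_f$ remain independent in this quotient. Hence
\begin{equation}\label{eq:rank}
|A_f|\le|Q_f|+\sum_{x\in f}(\mu-|A_x|).
\end{equation}
By~\eqref{eq:miss}, with $M$ the set of all files,
\[
\E_f|Q_f|\le k(1-e^{-1.01}+\eta)\le0.66k.
\]
Averaging~\eqref{eq:rank} over $\cE$ and using regularity, we get
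\[
\E_{f\in\cE}|A_f|+q\,\E_{x\in U}|A_x|\le1.67k\le1.7qm.
\]
Thus $|A_f|/|Y_f|$ has mean at most $0.85$ over the edges or over the singletons. In either subfamily, $|Y_f|$ is constant and sums to at least $m|U|$. It follows that
\begin{equation}\label{eq:deficit}
\sum_{f\in\cF}(|Y_f|-|A_f|)_+\ge0.15\,m|U|.
\end{equation}

For $i\in C_f$ and $|A_f|<j\le|Y_f|$, we have $\lambda_j^{(i)}\le1$ and $\ell_{(j)}^{(i)}\ge3$. By~\eqref{eq:deficit}, this happens for some $f$ with $j=|Y_f|\ge m\ge0.99k/q$, and then $\lambda_j^{(i)}=1$. Summing over all such $i$ and $j$ also gives
\[
nk(\Lavg-\Lambda)\ge0.3\,rm|U|.
\]
Here $n\le(m+r(\Delta+1))|U|+k\le2k|U|$. Moreover, $\Lambda\le3$, because all of $K$ is within distance $3$ of every node. Therefore $\Lavg/\Lambda\ge1+rm/(20k^2)$, and $rm/k^2$ is bounded below by a positive absolute constant.

\emph{The network for $3\le k<k_0$.}
Start from $F$ in Proposition~\ref{prop:col}. For each vertex $v$, create a triple $T_v=\{v,v',v''\}$. For each edge $uv$, create a set $P_{uv}$ of $k-3$ nodes, and consider seven pairs: the three in $T_u$, the three in $T_v$, and $\{u,v\}$. For each pair, create a new \emph{tester} node, and form a $k$-clique from the tester, the pair, and $P_{uv}$. These $k+10$ nodes form the \emph{gadget} of $uv$. If necessary, add edges among the nodes of $V(F)$ to connect the network. The result is dense.

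Suppose $F$ is $3$-colorable. Store files $1,2,3$ on each $T_v$, with $v$ storing its color. Store files $4,\dots,k$ on each $P_{uv}$, and give each tester the file missing from its clique. Every node lies in a clique holding all files, so this assignment is greedy.

In the no-case, fix an assignment. Call a node \emph{good} if its sorted latencies are $0,1,\dots,1$, and \emph{bad} otherwise. A good node stores an uncoded file. If $T_v$ stores three distinct uncoded files, color $v$ by the rank of its own file index among the three. Color the other vertices of $F$ arbitrarily.

If the whole gadget of $uv$ is good, then each tester's closed neighborhood, which is its clique, holds all $k$ files uncoded. Hence $T_u$ and $T_v$ both store the three files absent from $P_{uv}$, and $u,v$ store different files. The edge $uv$ is then properly colored. So at least $\gamma|E(F)|$ gadgets contain a bad node.

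Each node is in at most five gadgets, and $n\le(k+10)|E(F)|$. There are thus at least $\gamma n/(5(k+10))$ bad nodes. Latencies are integers, so a bad node has $\ell_{(1)}\ge1$ or $\ell_{(k)}\ge2$. Consequently the stretch is at least $2$, and
\[
\Lavg\ge\Lambda+\frac{\gamma}{5k(k+10)}.
\]
Since $\Lambda<1$ and $k<k_0$, a single $\varepsilon_0>0$ serves both reductions.
\end{proof}

\subsection{Uncoded assignments on dense networks}

In a dense network, we cannot keep all well-supplied neighborhoods at distance $3$ from the clients, as we did with $K$. We instead apply the covering lemma twice, once for each hop.

\begin{proof}[Proof of Theorem~\ref{thm:uncoded}]
Apply Lemma~\ref{lem:cover} with $\eta=\min\{1/50,\varepsilon/3\}$. By repeating each edge a fixed number of times, we may assume $|\cE|\ge1/\eta$. Let $m=\lceil k/q\rceil$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over hypergraphs with these $q,\Delta$. The network consists of:
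\begin{itemize}
\item a set $Z_x$ of $m$ nodes for each $x\in U$, with $\bigcup_xZ_x$ forming a clique;
\item a set $Y_{f,x}$ of $m$ nodes for each $f\in\cE$ and each $x\in U$, with every node joined to all of $Z_f=\bigcup_{y\in f}Z_y$;
\item a node $c_{f,f'}$ for each $f,f'\in\cE$, joined to all of $\bigcup_{x\in f'}Y_{f,x}$.
\end{itemize}
It is connected, and it is dense because $qm\ge k$.

In the yes-case, cover the $k$ files by $q$ sets of size $m$. Store the $\kappa(x)$-th set on $Z_x$ and on every $Y_{f,x}$, and store any file on each $c_{f,f'}$. Every closed neighborhood holds all files, so the assignment is greedy.

In the no-case, fix an uncoded assignment, and let $M_f$ be the set of files absent from $Z_f$. By~\eqref{eq:miss},
\begin{equation}\label{eq:first}
\E_f|M_f|\ge k(1/e-\eta-o(1)).
\end{equation}
The closed neighborhood of a node in $Y_{f,x}$ consists of $Z_f$ and $\Delta+1$ other nodes. The latencies at such a node therefore sum to at least $k-1+|M_f|-(\Delta+1)$. The three parts of the network have sizes $m|U|$, $m|U||\cE|$, and $|\cE|^2=|U||\cE|\Delta/q$. So the second part contains at least a fraction $1-\eta-o(1)$ of all nodes, and
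\[
\Lavg\ge1+1/e-2\eta-o(1).
\]
This is at least $1+1/e-\varepsilon$ for large $k$.

For the worst-case latency, use~\eqref{eq:first} to choose $f$ with $|M_f|\ge k/3$. Apply~\eqref{eq:miss} again, with $M=M_f$ and with $A_x$ the set of files on $Y_{f,x}$. For some $f'$, at least
\[
\frac k3\bigl(e^{-3}-\eta-o(1)\bigr)\ge\frac{k}{120}
\]
files are absent both from $Z_f$ and from the neighbors of $c_{f,f'}$. The only other nodes within distance $2$ of $c_{f,f'}$ are the nodes $c_{f,f''}$ with $f''\cap f'\ne\emptyset$, and there are at most $q\Delta$ of them. If $k>120q\Delta$, some file is at distance at least $3$ from $c_{f,f'}$.
\end{proof}

The latencies of a given assignment can be computed by Gaussian elimination, so the two theorems have the following consequence.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, none of the following can be guaranteed in polynomial time, even on unit-weight networks with a greedy assignment:
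\begin{itemize}
\item for fixed $k\ge3$, an average-latency ratio below $1+\varepsilon_0$, or stretch below $2$;
\item for fixed $k\ge k_0$, stretch below $3$;
\item for uncoded assignments on dense networks, with $k$ fixed and large in terms of $\varepsilon$, a ratio below $3$ for $\Lmax$ or below $1+1/e-\varepsilon$ for $\Lavg$.
\end{itemize}
\end{corollary}

\section{Networks that Admit Nearly Greedy Assignments}\label{sec:alg}

We now turn to upper bounds, first for arbitrary weighted networks, then for three files, and finally for dense networks. All assignments in this section are uncoded. Their guarantees are relative to the distance profile, so they also hold against the best coded assignment.

\subsection{Arbitrary weighted networks}

\begin{theorem}\label{thm:two}
Every weighted network has an uncoded assignment with stretch at most $3$ and $\Lavg\le2\Lambda$. Given the distances, it can be found in $O(n^2)$ time.
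\end{theorem}

The farthest-file rule and the argument for the factor $3$ come from earlier work~\cite{kr,eb,et20}. The new part is the factor $2$.

\begin{proof}
Visit the nodes in any order. Give each node a file whose nearest previously placed copy is farthest away, treating an unplaced file as infinitely far. This takes $O(n)$ time per node, and the first $k$ nodes receive distinct files.

Let $R_v=\max_a\ell_a^{(v)}$ in the final assignment. Then $R_v\le\tau(i,v)+R_i$ for all $i,v$. If distinct nodes $u,v$ store the same file, then
\begin{equation}\label{eq:sep}
\tau(u,v)\ge\min\{R_u,R_v\},
\end{equation}
because the later of the two already had every file within distance $\tau(u,v)$ when it was visited.

Consider $j$ closest nodes to $i$. If they store distinct files, then $\ell_{(j)}^{(i)}=\lambda_j^{(i)}$. Otherwise, by~\eqref{eq:sep}, one of them has $R_v\le2\lambda_j^{(i)}$, and so $R_i\le3\lambda_j^{(i)}$. This bounds the stretch.

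For the average latency, fix $i$ and give each node $v$ the possibly empty interval
\[
J_v=[\,\tau(i,v),\;R_v-\tau(i,v)\,).
\]
If $v$ stores file $a$, then $J_v\subseteq[\ell_a^{(i)},R_i)$. If $t\in J_u\cap J_v$, then $\tau(u,v)\le t+\tau(i,v)<R_v$, and likewise $\tau(u,v)<R_u$. By~\eqref{eq:sep}, distinct nodes with the same file therefore have disjoint intervals. Comparing lengths gives
\[
\sum_{v}(R_v-2\tau(i,v))_+\le kR_i-\sum_a\ell_a^{(i)}.
\]
Sum over $i$. On the left, for each $v$, keep only $k$ nodes $i$ closest to $v$. We obtain
\[
k\sum_vR_v-2nk\Lambda\le k\sum_iR_i-nk\Lavg,
\]
which is $\Lavg\le2\Lambda$.
\end{proof}

\begin{remark}
The proof uses the rule only through~\eqref{eq:sep}. This inequality also holds at every pure equilibrium of the replication game in~\cite{eb}, where no node can lower its own total latency by changing its file. Together with the example in~\cite{eb}, this shows that the worst-case price of anarchy of that game is exactly $2$.
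\end{remark}

\subsection{Weighted networks with three files}

\begin{proposition}
For $k=3$, every weighted network has an assignment of stretch at most $2$, and one can be found in polynomial time.
\end{proposition}

\begin{proof}
Call two nodes \emph{partners} if each is the unique nearest neighbor of the other. Visit the nodes $i$ in nondecreasing order of $\rho=\lambda_3^{(i)}$. After each visit, we maintain that:
\begin{itemize}
\item[(a)] every assigned node has a different file within distance $\rho$, and all three files within distance $2\rho$;
\item[(b)] partners are both unassigned or store different files.
\end{itemize}
Suppose an unassigned node $y$ is within distance $\rho$ of an assigned node $u$. To \emph{extend from $u$ to $y$}, choose a node $u'$ within distance $\rho$ of $u$ that stores a different file, and give $y$ the third file. This preserves (a).

If $i$ is already assigned when visited, do nothing. Otherwise, take three closest nodes to $i$, including $i$. If one of them is assigned, extend from it to $i$; if none is, put the three files on them. Both operations preserve (a). Then extend from each newly assigned node to its partner, if it has one that is still unassigned. The partner is within distance $\rho$ by (a), and this step restores (b).

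At the end, (a) gives $\ell_{(3)}^{(i)}\le2\lambda_3^{(i)}$ and $\ell_{(2)}^{(i)}\le\lambda_3^{(i)}$. This suffices unless $\lambda_3^{(i)}>2\lambda_2^{(i)}$. In that case, the triangle inequality shows that $i$ and its nearest neighbor are partners, so $\ell_{(2)}^{(i)}=\lambda_2^{(i)}$ by (b).
\end{proof}

\subsection{Dense networks}\label{sec:dense}

The next result matches both constants in Theorem~\ref{thm:uncoded}.

\begin{theorem}\label{thm:dense}
There is a randomized polynomial-time algorithm that, given a dense network, returns an uncoded assignment $X$ with $\Lmax(X)\le3$ and
\[
\E\,\Lavg(X)\le1+\frac1e+\frac1{4\sqrt k}.
\]
\end{theorem}

Independent random placement can already leave about $k/e$ files outside each neighborhood, which leaves no room to pay for files at distance $3$ or more. We show that a node with such a distant file can recover this cost by supplying that file to its neighbors.

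We first introduce some terminology. A \emph{placement} is any map $\chi:V\to\{1,\dots,k\}$. Let $N[i]$ be the closed neighborhood of $i$, so $|N[i]|\ge k$, and let $M_i$ be the number of files absent from it. A node is \emph{deficient} if some file is not stored within distance $2$ of it. A \emph{repair} at a deficient node replaces its file by such a file. A placement is \emph{stable} if no deficient node shares its file with another node within distance $2$.

To \emph{stabilize} a placement, repeatedly repair a node that violates this condition. Each such repair reduces the number of pairs at distance at most $2$ that store the same file, so at most $n^2$ repairs are needed.

The algorithm obtains $\chi_0$ by stabilizing a uniformly random placement. Given $\chi_t$, with set of deficient nodes $P$, it obtains $\chi_{t+1}$ as follows.
\begin{enumerate}
\item \emph{Resample:} choose a node $w$ and a file $a$ uniformly and independently, and store $a$ at $w$.
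\item If $w\in P$, restore the old file of $w$. If $w\notin P$, give each $v\in P$ with $\chi_t(v)=a$ a file that was absent within distance $2$ of $v$ under $\chi_t$.
\item Stabilize.
\end{enumerate}
The output is the placement of least average latency among $\chi_0,\dots,\chi_{n^2-1}$.

Every change in Step~2 is a repair. If $w\in P$, its old file had no other copy within distance $2$. If $w\notin P$, the changed nodes are at pairwise distance at least $3$ by stability, and their new files differ from $a$. In this second case the changes are repairs whether they are made before or after Step~1.

The first lemma shows that repairs do not spoil the concentration of a random placement.

\begin{lemma}\label{lem:conc}
For every node $i$ and every $t$,
\[
\E\,(M_i(\chi_t)-k/e)_+\le\sqrt k/4.
\]
\end{lemma}

\begin{proof}
Let $\psi_s(\chi)$ be the expectation of $(M_i-k/e)_+$ after $s$ resampling steps from $\chi$, with no repairs. We claim that a repair does not increase $\psi_s$. Condition on the set $S\subseteq N[i]$ of nodes that get resampled. Their final files are independent and uniform. By symmetry, the conditional expectation depends only on $|S|$ and on the number of distinct files in $\chi(N[i]\setminus S)$, and it is nonincreasing in the latter. A repair at a node of $N[i]$ introduces a file absent from $N[i]$, so it cannot decrease that number. Repairs elsewhere have no effect. This proves the claim.

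It follows that $\E\psi_s(\chi_{t+1})\le\E\psi_{s+1}(\chi_t)$, and so $\E\psi_0(\chi_t)\le\E\psi_t(\chi_0)$. The placement $\chi_0$ arises from a uniform one by repairs, and resampling preserves the uniform distribution. It is therefore enough to prove the bound for a uniform placement.

There, with $d=|N[i]|$, we have $\E M_i=k(1-1/k)^d\le k/e$. Since $(1-2/k)^d\le(1-1/k)^{2d}$, the absences of two files have nonpositive covariance. Thus $\operatorname{Var}M_i\le k/4$, and
\[
\E(M_i-k/e)_+\le\tfrac12\E|M_i-\E M_i|\le\sqrt k/4.\qedhere
\]
\end{proof}

For integers $r\ge0$, let $g(r)=\int_0^1x^re^{-x}\,dx$. This function is positive and decreasing, and $g(0)=1-1/e$. Integration by parts gives
\begin{equation}\label{eq:g}
g(r)-r\,g(r-1)=\mathbf 1[r=0]-1/e,
\end{equation}
where $r\,g(r-1)$ is read as $0$ for $r=0$. Let $\nu_{i,a}$ count the copies of $a$ in $N[i]$, and define
\[
\Phi(\chi)=\sum_{i}\sum_a\sum_{r=0}^{\nu_{i,a}-1}g(r).
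\]
Then $0\le\Phi\le n^2$. A repair does not decrease $\Phi$, since in each affected neighborhood it adds $g(0)$ and removes a term no larger than $g(0)$.

\begin{lemma}\label{lem:drift}
Let $\delta_t=\E[\Phi(\chi_{t+1})-\Phi(\chi_t)\mid\chi_t]$. With $M_i$ and $P$ evaluated at $\chi_t$,
\[
\sum_iM_i+\frac ke|P|\le\frac{nk}e+n\delta_t.
\]
\end{lemma}

\begin{proof}
Let $p_i=|N[i]\cap P|$, and let $z_{i,a}$ count the copies of $a$ in $N[i]\setminus P$. By stability, each node of $N[i]\cap P$ holds the only copy of its file in $N[i]$. Hence exactly $M_i+p_i$ files have $z_{i,a}=0$.

If $w\in P$, the step changes nothing. Suppose $w\notin P$, and let $b=\chi_t(w)$. Perform the repairs of Step~2 first. For $i\in N[w]$, the neighborhood $N[i]$ then has exactly $z_{i,a}$ copies of $a$. It also has exactly $z_{i,b}$ copies of $b$: a node of $N[i]\cap P$ is within distance $2$ of $w$, so it stores $b$ neither before nor after the repairs. Changing $w$ to $a$ and stabilizing, we find that the total change in $\Phi$ is at least
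\[
\sum_{i\in N[w]}\bigl(g(z_{i,a})-g(z_{i,b}-1)\bigr).
\]
This bound also holds for $a=b$, when it is negative.

Summing over $w\notin P$ and $a$, and using $|N[i]\setminus P|\ge k-p_i$, gives
\[
nk\delta_t\ge\sum_{i,a}\bigl((k-p_i)g(z_{i,a})-kz_{i,a}g(z_{i,a}-1)\bigr).
\]
By~\eqref{eq:g} and $g\le1-1/e$,
\begin{align*}
n\delta_t&\ge\sum_i\bigl(M_i+p_i-k/e-(1-1/e)p_i\bigr)\\
&=\sum_i\bigl(M_i-k/e+p_i/e\bigr).
\end{align*}
Finally, $\sum_ip_i=\sum_{v\in P}|N[v]|\ge k|P|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
In a stable placement, every file is within distance $3$ of every node $i$. Otherwise, all nodes of $N[i]$ would be deficient. They would then store distinct files, and hence all $k$ files, a contradiction. So each $\chi_t$ is a valid assignment with $\Lmax\le3$.

The latencies at $i$ sum to $k-1+M_i$ if $i\notin P$, and to at most $k-1+2M_i$ if $i\in P$. For $i\in P$, bound the extra $M_i$ by $k/e+(M_i-k/e)_+$. Lemma~\ref{lem:drift} then gives
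\[
\Lavg(\chi_t)\le1+\frac1e+\frac{\delta_t-1}{k}+\frac1{nk}\sum_i\Bigl(M_i-\frac ke\Bigr)_+.
\]
Take expectations and average over $0\le t<n^2$. The terms $\E\delta_t$ telescope, so their average is at most $1$. By Lemma~\ref{lem:conc}, the last term contributes at most $1/(4\sqrt k)$. The best of these placements is no worse than their average.
\end{proof}

\begin{remark}
On a dense network, an MDS code over a field with at least $n$ elements has all latencies at most $1$~\cite{akc}, so it is within a factor $k/(k-1)$ of optimal. This is why Theorem~\ref{thm:main} uses networks that are not dense when $k$ is large. Together with Theorem~\ref{thm:dense} and the no-instances of Theorem~\ref{thm:uncoded}, it also shows that the largest factor by which coding can reduce average latency on dense networks tends to $1+1/e$ as $k\to\infty$.
\end{remark}

\section{Discussion and Future Work}

The hardness of finding a greedy assignment persists up to stretch exactly $2$ for three files, and exactly $3$ for sufficiently many files. For $4\le k<k_0$, the threshold lies between these values and remains open. The constants $k_0$ and $\varepsilon_0$ depend on parallel repetition, and we have not computed them.

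For average latency on general networks, the threshold lies between $1+\varepsilon_0$ and $2$ with coding. Without coding and with $k$ unrestricted, it lies between $1+1/e$ and $2$. Extending Theorem~\ref{thm:dense} to arbitrary weights would settle the uncoded case. The obstacle is that, with unequal distances, a repair that helps nearby nodes can harm more distant ones.

\begin{thebibliography}{99}

\bibitem{uluyol}
M.~Uluyol, A.~Huang, A.~Goel, M.~Chowdhury, and H.~V. Madhyastha, ``Near-optimal latency versus cost tradeoffs in geo-distributed storage,'' in \emph{Proc. USENIX NSDI}, 2020, pp.~157--180.

\bibitem{akc}
S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~1462--1467.

\bibitem{pc}
M.~Pathegama and V.~R. Cadambe, ``Latency-optimal geo-distributed storage over structured networks,'' arXiv:2609.05229, 2026.

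\bibitem{akc2}
S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``Chromatic codes for latency optimal geo-distributed storage,'' in \emph{Proc. IEEE ISIT}, 2025.

\bibitem{akc3}
S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``Latency-optimal file assignment in geo-distributed storage with preferential demands,'' in \emph{Proc. IEEE ITW}, 2025, pp.~644--649.

\bibitem{kr}
B.-J. Ko and D.~Rubenstein, ``Distributed self-stabilizing placement of replicated resources in emerging networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~3, 2005.

\bibitem{eb}
S.~R. Etesami and T.~Ba\c{s}ar, ``An approximation algorithm and price of anarchy for the binary-preference capacitated selfish replication game,'' arXiv:1506.04047, 2015.

\bibitem{et20}
S.~R. Etesami, ``Complexity and approximability of optimal resource allocation and Nash equilibrium over networks,'' \emph{SIAM J. Optim.}, vol.~30, no.~1, 2020.

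\bibitem{et26}
S.~R. Etesami, ``An improved $(1+2e)$-approximation algorithm for metric data placement,'' arXiv:2611.13224, 2026.

\bibitem{kss}
S.~Khuller, B.~Saha, and K.~K. Sarpatwar, ``New approximation results for resource replication problems,'' \emph{Algorithmica}, vol.~74, 2016.

\bibitem{feige}
U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, no.~4, pp.~634--652, 1998.

\bibitem{fhks}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan, ``Approximating the domatic number,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp.~172--195, 2002.

\bibitem{gk}
S.~Guha and S.~Khuller, ``Greedy strikes back: Improved facility location algorithms,'' \emph{J. Algorithms}, vol.~31, no.~1, pp.~228--248, 1999.

\bibitem{gairing}
M.~Gairing, ``Covering games: Approximation through non-cooperation,'' in \emph{Proc. WINE}, 2009.

\bibitem{fw}
Y.~Filmus and J.~Ward, ``The power of local search: Maximum coverage over a matroid,'' in \emph{Proc. STACS}, 2012.

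\bibitem{raz}
R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~763--803, 1998.

\end{thebibliography}

\end{document}
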